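# SYNCHRONIZATION CAN DESTROY THE CONVERGENCE OF A PVT-TYPE BFGS ALGORITHM FOR STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The ε-descent PVT-MYR algorithm of Pang and Xia applies BFGS to the Moreau-Yosida regularization $F$ of a strongly convex function $f$, but lets a synchronization phase replace the line search point by a better one. We show that this can destroy convergence, even with exact evaluations. With exact synchronization, the iterates can converge to a nonoptimal point for $f(x)=\frac12\|x-a\|^2+\|x\|_1$ on $R^3$, for every regularization parameter and a suitable $a$, initial point and initial matrix. For another piecewise quadratic $F$, they do so from the identity matrix and an open set of initial points. Now allow any step that is at least as good as exact line search and satisfies a curvature condition. For $n\ge3$, we prove that convergence from all initial points and matrices then holds if and only if every sublevel set of $F$ is an ellipsoid. Finally, a plane search using the previous step converges if $F\in C^2$ and can fail otherwise.

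2020 *Mathematics Subject Classification*: 90C25, 90C53, 68W10, 52A20.

*Key words*: Parallel variable transformation, Moreau-Yosida regularization, BFGS method, subspace search, counterexample, shadow boundary.

**1. Introduction.** The parallel variable transformation (PVT) algorithm of Fukushima [7] computes several candidate points in parallel and then minimizes the objective over the span of these candidates and the current iterate. The second operation is called synchronization. Pang and Xia [12] carried this framework over to nonsmooth problems. Their implementable version, the ε-descent PVT-MYR algorithm, takes its search directions from the BFGS method of Rauf and Fukushima [14].

The problem is

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where $f$ is finite and strongly convex. For a parameter $\lambda>0$, the algorithm works with the regularization

$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.\tag{1.2}$$

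Let $\mathcal F$ be the class of functions that are strongly convex with some modulus $m>0$ and have a Lipschitz gradient with some constant $L$. We use two standard facts, see [9].

**P1.** The function (1.2) belongs to $\mathcal F$ and has the same minimizer $x^*$ as $f$.

**P2.** If $F\in\mathcal F$ and $\lambda<1/L$, then $F$ is the regularization of the finite, differentiable, strongly convex function $(F^*-\frac\lambda2\|\cdot\|^2)^*$, where the star denotes conjugation.

Powell [13] proved that BFGS with a Wolfe line search converges on smooth convex functions with bounded sublevel sets. Byrd and Nocedal [3] extended the analysis to backtracking on strongly convex functions. Counterexamples are known for nonconvex objectives [4], [5], [11], for BFGS applied directly to a nondifferentiable convex function [17], and for the DFP update [10]. We know of none for BFGS on $\mathcal F$ in which every step is at least as good as exact line search.

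The purpose of this paper is to determine how far convergence survives synchronization. We prove the following.

- Exact synchronization can converge to a nonoptimal point for $f(x)=\frac12\|x-a\|^2+\|x\|_1$ on $R^3$. This holds for every $\lambda$, with suitable $a$ and initial data (Theorem 3.1).
- For another objective on $R^3$ and small $\lambda$, it fails from the identity matrix and an open set of initial points (Theorem 3.2).
- For $n\ge3$ and $F\in\mathcal F$, all runs satisfying the conditions (2.2) below converge to $x^*$, from all initial points and matrices, if and only if all sublevel sets of $F$ are ellipsoids (Theorem 4.1). The quadratic case of the positive statement already follows from Fletcher's eigenvalue bounds [6].
- Exact search along the BFGS direction and the previous step converges for $F\in\mathcal F\cap C^2$. For every $\lambda$, it can fail on a regularization from the identity matrix (Theorem 5.1).

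We do not decide whether exact synchronization can fail for $F\in C^2$.

Section 2 describes the algorithm. Sections 3, 4 and 5 treat the three synchronization rules. A lemma on discrete dynamical systems is proved in the appendix.

**2. The algorithm and its runs.** Throughout, $F\in\mathcal F$ and $g=\nabla F$.

BASIC NOTATIONS

- $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\sigma_k=y_k^Ts_k$.
- $V_k=I-s_ky_k^T/\sigma_k$ is the projection onto $y_k^\perp$ along $s_k$.
- $H_k$ is the inverse of the BFGS matrix $B_k$.
- $e_1,e_2,e_3$ are the unit vectors of $R^3$, and $t_+=\max(t,0)$.
- $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants.

**PVT-MYR Algorithm with BFGS directions and exact evaluations**

**Step 0 Initialization.** Choose $x_0$ and a symmetric matrix $H_0\succ0$. Set $k=0$.

**Step 1 Direction.** If $g_k=0$, stop. Otherwise put $d_k=-H_kg_k$.

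**Step 2 Parallelization.** Each processor finds a candidate $x_k+\alpha d_k$, $\alpha>0$, by an Armijo search.

**Step 3 Synchronization.** Choose a point $x_{k+1}$ whose value is no larger than that of any candidate.

**Step 4 Update.** Put

$$H_{k+1}=V_kH_kV_k^T+s_ks_k^T/\sigma_k,\tag{2.1}$$

increase $k$ and return to Step 1.

**End of the Algorithm**

A run is called *admissible* if, for all $k$,

$$F(x_{k+1})\le\min_\alpha F(x_k+\alpha d_k),\qquad g_{k+1}^Ts_k\ge0.\tag{2.2}$$

The second inequality implies the Wolfe curvature condition along $s_k$. A run is called *exact* if

$$x_{k+1}=\arg\min\{F(x):x\in\operatorname{span}(x_k,d_k)\}.\tag{2.3}$$

This is the synchronization problem [12, (2.5)], solved exactly. Exact runs are admissible and are determined by $(x_0,H_0)$.

**Remarks.**

(i) The algorithm above is the ε-descent algorithm of [12] with exact proximal points, which satisfy all its tolerances. There $H_0=I$, and the run stops at a small gradient. In our failing runs the gradients stay away from zero. The matrix assumptions (A2)–(A4) of [12] can always be met: complete $d_k/\|d_k\|$ to an orthonormal basis, and give each processor this vector and one of the others.

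(ii) Theorem 3.1 of [12] assumes an angle condition on the directions, and we do not contradict that conditional statement. Lemmas 3.3–3.5 of [12] are meant to supply the condition. However, the underlying estimate of [3] concerns the angle between $s_k$ and $B_ks_k$, and after synchronization $s_k$ need not be parallel to $d_k$. Our examples show that the angle condition, and convergence itself, can then fail.

(iii) Let $X$ be invertible and $c>0$. If $(x_k,H_k)$ is an exact or admissible run for $cF(X\,\cdot)$, then $(Xx_k,\,cXH_kX^T)$ is a run of the same kind for $F$.

We shall use the inequalities $m\|s_k\|^2\le\sigma_k\le L\|s_k\|^2$ and $\|y_k\|^2\le L\sigma_k$, and the secant equation $H_{k+1}y_k=s_k$. By (2.1), the bilinear forms $H_k$ and $H_{k+1}$ agree on $s_k^\perp$. We also use the classical identities [13]

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}+\frac{\|y_k\|^2}{\sigma_k},\qquad \det B_{k+1}=\frac{\sigma_k}{s_k^TB_ks_k}\det B_k.\tag{2.4}$$

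**3. Failure of exact synchronization.** In this section $n=3$. We first reduce exact runs to scalar recurrences. We then find solutions that oscillate with period four and amplitude of order $1/k$ about a nonoptimal point.

**Lemma 3.1.** *Let the points $x_k$, $k\ge0$, satisfy*

$$g_k^Tx_k=g_{k+1}^Tx_k=0,\qquad \tau_{k+1}:=g_{k+2}^Ts_k\ne0.\tag{3.1}$$

*For $k\ge1$ let $P_k>0$, and put*

$$\beta_k=\frac{y_{k-1}^Ts_k}{\sigma_{k-1}},\quad n_k=\frac{\beta_kx_k-s_k}{\sigma_k},\quad \eta_k=\frac{\tau_k^2}{\sigma_{k-1}P_{k+1}},\quad M_k=\frac{P_{k+1}}{\tau_k^2}-\frac1{\sigma_{k-1}}.$$

*Suppose that, for $k\ge1$, we have $\eta_k<1$ and*

$$g_{k+2}^T\big((\eta_k+\tau_k/\sigma_k)x_k-x_{k-1}\big)=0,\tag{3.2}$$

$$M_{k+1}=P_k\beta_k^2/\sigma_k^2+(1-\eta_k)/\sigma_{k-1}.\tag{3.3}$$

*Then $(x_k,H_k)_{k\ge1}$ is an exact run with $d_k=-P_kn_k$, where*

$$H_k=P_kn_kn_k^T+M_kx_{k-1}x_{k-1}^T+s_{k-1}s_{k-1}^T/\sigma_{k-1}.\tag{3.4}$$

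Proof. By (3.1),

$$\sigma_k=-g_k^Tx_{k+1},\qquad\tau_k=-g_{k+1}^Tx_{k-1},\qquad y_k^Tx_k=0.$$

Hence

$$g_{k-1}^Tn_k=g_k^Tn_k=1,\qquad g_{k+1}^Tn_k=0.$$

The nonzero vectors $x_{k-1},s_{k-1}$ form a basis of $g_k^\perp$, because $y_{k-1}$ annihilates only the first. Since $\eta_k<1$ gives $M_k>0$, we have $H_k\succ0$. Also $H_kg_k=P_kn_k$. Thus $\operatorname{span}(x_k,d_k)=\operatorname{span}(x_k,s_k)$. This plane contains $x_{k+1}$ and is orthogonal to $g_{k+1}$, which proves (2.3).

To verify (2.1), put $v=V_ks_{k-1}=s_{k-1}-(\tau_k/\sigma_k)s_k$. We have $V_kn_k=\beta_kx_k/\sigma_k$ and $V_kx_{k-1}=x_k-v$. Completing the square and using (3.3) gives

$$V_kH_kV_k^T=P_{k+1}\tilde n\tilde n^T+M_{k+1}x_kx_k^T,\qquad \tilde n=\frac{v-(1-\eta_k)x_k}{\tau_k}.$$

By (3.1) and (3.2), the products of $\tilde n$ with $g_k,g_{k+1},g_{k+2}$ are $1,1,0$, as are those of $n_{k+1}$. These three gradients are independent, as one sees by multiplying a vanishing combination of them by $x_{k+1}$, $x_k$ and $x_{k-1}$ in turn. Hence $\tilde n=n_{k+1}$. □

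We use the coordinates

$$x_k=\varrho_k(1,t_k,h_k)^T,\qquad g_k=\gamma_k(-h_k-p_kt_k,\;p_k,\;1)^T,$$

with $\varrho_k,\gamma_k>0$. They incorporate the condition $g_k^Tx_k=0$. Put

$$u_k=t_{k+1}-t_k,\qquad q_k=p_{k+1}-p_k,\qquad E_k=q_ku_{k-1},$$

$$C_k=1+\frac{u_{k-1}}{u_k}\Big(1-\frac{\varrho_k}{\varrho_{k+1}}\Big)+\frac{q_k}{q_{k-1}}\Big(1-\frac{\gamma_k}{\gamma_{k-1}}\Big),$$

$$D_k=1-\eta_k\frac{\varrho_k}{\varrho_{k-1}}+\frac{u_{k-1}}{u_k}\Big(1-\frac{\gamma_{k+1}\varrho_k}{\gamma_k\varrho_{k+1}}\Big).$$

**Lemma 3.2.** *If all $u_k,q_k,D_k$ are nonzero, then (3.1)–(3.3) follow from*

$$h_{k+1}=h_k-p_{k+1}u_k,\tag{3.5}$$

$$E_{k+1}=-E_k/D_k,\tag{3.6}$$

$$P_{k+2}=\Big(\frac{\gamma_{k+2}C_k}{\gamma_kD_k}\Big)^2P_k+\tau_{k+1}^2\Big(\frac{1-\eta_k}{\sigma_{k-1}}+\frac1{\sigma_k}\Big).\tag{3.7}$$

*Under (3.5), one has $\sigma_k=\gamma_k\varrho_{k+1}q_ku_k$ and $\tau_k=\gamma_{k+1}\varrho_{k-1}E_k$.*

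Proof. We have $g_j^Tx_i=\gamma_j\varrho_i\ell_{j,i}$, where $\ell_{j,i}=h_i-h_j+p_j(t_i-t_j)$. By (3.5), $\ell_{j+1,i}-\ell_{j,i}=q_j(t_i-t_j)$. Starting from $\ell_{i,i}=0$, we obtain

$$\ell_{k+1,k}=0,\qquad\ell_{k,k+1}=-q_ku_k,\qquad\ell_{k+1,k-1}=-E_k,$$

$$\ell_{k+2,k-1}=-E_k-E_{k+1}(1+u_{k-1}/u_k),\qquad \ell_{k-1,k+1}=-q_ku_k-q_{k-1}(u_{k-1}+u_k).$$

The first line gives (3.1) and the formulas for $\sigma_k$ and $\tau_k$. The left side of (3.2) equals $\gamma_{k+2}\varrho_{k-1}(E_k+D_kE_{k+1})$, which vanishes by (3.6). Finally,

$$y_{k-1}^Ts_k=-\sigma_k-\sigma_{k-1}-g_{k-1}^Tx_{k+1}=\gamma_{k-1}\varrho_{k+1}q_{k-1}u_kC_k.$$

Therefore $\tau_{k+1}\beta_k/\sigma_k=-\gamma_{k+2}C_k/(\gamma_kD_k)$, and (3.7) is (3.3). □

Now suppose that, for small $v=(v_1,v_2,v_3)^T$,

$$F(e_1+v)=F(e_1)+v_3+Q(v),\tag{3.8}$$

where $Q$ is positively homogeneous of degree two and even in $v_2$. Then $Q\in\mathcal F$ and $g(e_1)=e_3\ne0$. Define $r(t)$ by $\partial_1Q(r(t),t,1)=-1$, and put

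$$\pi(t)=\partial_2Q(r(t),t,1),\qquad \kappa(t)=\partial_3Q(r(t),t,1),$$

$$R(t)=r(t)-r(0),\qquad\Gamma(t)=\kappa(t)-\kappa(0),\qquad W(t)=t\pi(t).$$

The functions $r,\kappa$ are even and $\pi$ is odd. The following conditions concern a number $t_*>0$ and the slopes

$$a_0=\pi'(0),\qquad a_1=\pi'(t_*),\qquad\bar a=\pi(t_*)/t_*.$$

**(C1)** $Q$ is a quadratic form near each of the points $(r(0),0,1)$ and $(r(t_*),t_*,1)$.

**(C2)** $4R=3W$ and $W+4\Gamma<0$ at $t_*$.

**(C3)** $a_0\ne\bar a$ and $a_0\ne a_1$.

**(C4)** $\bar a<a_0<a_1$, and $R'\ge W'$, $\Gamma'\le0$ at $t_*$.

Under (C1) the three slopes exist, and they are positive by strong convexity.

**Proposition 3.1.** *Under (3.8) and (C1)–(C3), there is an exact run with*

$$\|x_k-e_1\|\asymp k^{-1},\qquad\cos\angle(-g_k,d_k)\asymp k^{-2}.\tag{3.9}$$

*If (C4) also holds, then (3.9) holds for a nonempty open set of initial pairs $(x_0,H_0)$.*

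Proof. *Scaling.* Let $(t,h)$ be near $(0,1)$ or $(\pm t_*,1)$, and let $\epsilon>0$ be small. For $x=\varrho(1,\epsilon t,\epsilon h)^T$ with $\varrho=1+\epsilon\hat r$, the equation $g(x)^Tx=0$ reads

$$h+(\partial_1Q+\epsilon t\,\partial_2Q+\epsilon h\,\partial_3Q)(\hat r,\varrho t,\varrho h)=0.$$

By (C1) and the implicit function theorem, it determines $\hat r$. The quantities $(\varrho-1)/\epsilon$, $p/\epsilon$ and $(\gamma-1)/\epsilon$ are then analytic in $(\epsilon,t,h)$, including at $\epsilon=0$. For $\epsilon=0$ and $h=1$ they equal $r(t)$, $\pi(t)$ and $\kappa(t)$.

*The two-step map.* As the state at time $j$ take

$$\epsilon=h_{2j},\qquad \xi=\frac{(-1)^j}{\epsilon}(t_{2j},t_{2j+1}),\qquad z=\Big(\log\frac{-E_{2j+1}}{\epsilon^2},\ \log\frac{P_{2j+1}}\epsilon,\ \log\frac{P_{2j+2}}\epsilon\Big).$$

By evenness, the passage from $j$ to $j+1$ does not depend on $j$, so let $j=0$. We work near $\epsilon=0$, $\xi=(0,t_*)$, $e^{z_1}=W(t_*)$, with $z_2,z_3$ bounded.

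Equation (3.5) determines $h_1$. Whenever $E_k$ is known, (3.5) and $p_{k+1}=p_k+E_k/u_{k-1}$ determine $(t_{k+1},h_{k+1})$. After division by $\epsilon$, the implicit function theorem applies to these equations because $a_0,a_1>0$. With (3.6) and (3.7) we thus compute, in this order,

$$x_2,\ E_2,\ x_3,\ P_3,\ E_3,\ x_4,\ P_4.$$

The quotients $u_k/\epsilon$, $q_k/\epsilon$, $\sigma_k/\epsilon^2$, $\tau_k/\epsilon^2$ and $\eta_k/\epsilon$ are analytic and nonzero. At $\epsilon=0$, all of $C_k$, $D_k$, $P_{k+2}/P_k$ and $h_{k+1}/h_k$ equal one. The new state therefore has the form

$$\epsilon^+=\epsilon-\epsilon^2A(\epsilon,\xi,z),\qquad \xi^+=\Phi(\epsilon,\xi,z),\qquad z^+=z+\epsilon G(\epsilon,\xi,z),\tag{3.10}$$

with analytic $A,\Phi,G$. We check the hypotheses of Lemma 6.1.

*The variable $\xi$.* At $\epsilon=0$, the scaled coordinates $\hat t_k=t_k/\epsilon$ satisfy

$$\big(\pi(\hat t_{k+1})-\pi(\hat t_k)\big)(\hat t_k-\hat t_{k-1})=(-1)^ke^{z_1}.$$

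If $W(t)=e^{z_1}$, then $(\hat t_0,\dots,\hat t_4)=(0,t,0,-t,0)$ is a solution. Hence $\xi=(0,t)$ is fixed by $\Phi(0,\cdot,z)$. At $t=t_*$ the variations $\delta_k$ of $\hat t_k$ obey

$$a_0\delta_2=(a_1+\bar a)\delta_1-\bar a\delta_0,\qquad a_1\delta_3=(a_0-\bar a)\delta_2+\bar a\delta_1.$$

The eigenvalues of $J=\partial_\xi\Phi:(\delta_0,\delta_1)\mapsto-(\delta_2,\delta_3)$ are thus the roots of

$$\chi(\zeta)=(a_0\zeta-\bar a)(a_1\zeta+\bar a)+(a_0-\bar a)(a_1+\bar a)\zeta.$$

Here

$$\chi(0)<0,\qquad\chi(1)=2(a_0-\bar a)(a_1+\bar a),\qquad\chi(-1)=2\bar a(a_1-a_0).$$

So the roots are real. Under (C3) neither has modulus one, and under (C4) both lie in $(-1,1)$.

*The variable $z$.* At the fixed point $\xi=(0,t)$ we have, up to terms $O(\epsilon^2)$ and for $k=1,2$,

$$h_2/h_0=1-\epsilon W,\qquad \eta_1=\epsilon e^{z_1-z_3},\qquad\eta_2=\epsilon e^{z_1-z_2},$$

$$C_k=1+\epsilon(R+\Gamma),\qquad D_k=1+\epsilon(R-\Gamma)-\eta_k,\qquad\gamma_{k+2}/\gamma_k=1.$$

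Moreover, $\sigma_k/\epsilon^2$ and $|\tau_k|/\epsilon^2$ tend to $W$. Put $S=e^{z_1-z_2}+e^{z_1-z_3}$. To the same order, (3.6) and (3.7) give

$$E_3/E_1=1+\epsilon(S-2R+2\Gamma),\qquad P_{k+2}/P_k=1+\epsilon(2S+4\Gamma).$$

Thus at these fixed points $A=W>0$, and $G$ equals

$$\bar G(z)=(2W+S-2R+2\Gamma,\ \ W+2S+4\Gamma,\ \ W+2S+4\Gamma).$$

By (C2), $\bar G$ vanishes when $t=t_*$ and $S=-(W+4\Gamma)/2>0$. Fix such a point $z^*$.

In the coordinates $(z_1,\log S,z_2-z_3)$, the field $\bar G$ becomes

$$(2W+S-2R+2\Gamma,\ \ W-S-2R-2\Gamma,\ \ 0).$$

It does not depend on the third coordinate. The Jacobian of its first two components has trace $2W(W'-R'+\Gamma')/W'-S$ and determinant $WS(4R'-3W')/W'$. Under (C4) the trace is negative and the determinant is positive, so both eigenvalues have negative real part.

*Existence.* Lemma 6.1(a) gives an orbit converging to $(0,(0,t_*),z^*)$ with $\epsilon_j\asymp1/j$. Start it late enough that all $\eta_k<1$. By Lemmas 3.1 and 3.2 it defines an exact run, and $\|x_k-e_1\|\asymp h_k\asymp1/k$. Since $\beta_k=\varrho_{k+1}u_kC_k/(\varrho_ku_{k-1})$ has modulus near one, $\|n_k\|\asymp1/\sigma_k\asymp k^2$. The cosine in (3.9) equals $1/(\|g_k\|\|n_k\|)$, so (3.9) follows. Under (C4), Lemma 6.1(b) gives the same conclusion for every sufficiently close initial state with $\epsilon>0$.

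*Openness.* Take the run $(x_k,H_k)_{k\ge1}$ just found, started so late that all its states lie in this open set of states. Perturb $(x_1,H_1)$. Finitely many iterations of (2.3) depend continuously on the data, since $x_k$ and $d_k$ are independent. The perturbed points $x_2,x_3,x_4$ satisfy the orthogonality relations in (3.1). They therefore have the coordinates used above and satisfy (3.5).

Put $P_3=g_3^TH_3g_3$. Then $H_3g_3/P_3=n_3$, because each is the unique vector in $\operatorname{span}(x_3,d_3)$ whose products with $g_3$ and $y_2$ are $1$ and $0$. The symmetric matrix

$$H_3-P_3n_3n_3^T-s_2s_2^T/\sigma_2$$

annihilates $g_3$ and $y_2$, so it equals $M_3x_2x_2^T$ for some $M_3$. Hence $H_3$ has the form (3.4). With $P_4=\tau_3^2(M_3+1/\sigma_2)$, these data define a state close to the unperturbed one. Its orbit gives an exact run through the perturbed pair $(x_3,H_3)$. By uniqueness, this is the perturbed run. □

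**Theorem 3.1.** *Let $\lambda>0$, $\delta=1/(1+\lambda)$ and $1-\delta/6\le\omega<1$. Put*

$$b=\sqrt{2\omega\lambda(1+\lambda)},\qquad a=(1+b+b/\omega)e_3,\qquad f(x)=\tfrac12\|x-a\|^2+\|x\|_1.$$

*There are $x_0$ and $H_0\succ0$ for which the exact run on the regularization of $f$ converges to $(\lambda,\lambda,b)^T$. The minimizer is $(0,0,b+b/\omega)^T$.*

Proof. The regularization is separable. In each of the first two variables, its derivative at $t$ is $t/\lambda$ for $|t|\le\lambda$ and $1+\delta(t-\lambda)$ for $t\ge\lambda$. In the third variable it is $\delta(t-b-b/\omega)$ for $t>0$. Let

$$Xv=\big(\lambda(v_1+v_2),\ \lambda(v_1-v_2),\ b(v_1-v_3)\big)^T.$$

Then $F(X\,\cdot)/(2\lambda)$ satisfies (3.8) with

$$Q(v)=\frac12(v_1^2+v_2^2)+\frac\omega2(v_1-v_3)^2-\frac\delta4\sum_\pm(v_1\pm v_2)_+^2.$$

Put $\nu=(1-\omega)/(1+\omega)$ and $\mu=\delta/(2+2\omega)$, so that $0<3\nu\le\mu<\frac12$. For $|t|\le\nu$ we have $r=-\nu$ and $\pi=t$. For $t=\nu+(1-\mu)\theta$ with $\theta>0$, we have $r=-\nu+\mu\theta$, so that $r+t=\theta>0>r-t$, and

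$$R=\mu\theta,\qquad\Gamma=-\omega R,\qquad\pi=t-\delta\theta/2.$$

The function $4R-3W$ is negative at $\theta=0$. It is positive at $\theta=\nu$, where $4R\ge12\nu^2$ and $W<4\nu^2$. Let $t_*$ correspond to a zero in between.

Then (C1) holds. So does (C2), because $W+4\Gamma=(1-3\omega)W<0$. Finally, $a_0=1$ while $a_1,\bar a<1$, which gives (C3). Apply Proposition 3.1 and Remark (iii). □

For instance, $\lambda=1$ and $a=5.001\,e_3$ are covered by the theorem.

**Theorem 3.2.** *There are a piecewise quadratic $F\in\mathcal F$ on $R^3$ and a nonempty open set of initial points from which the exact run with $H_0=I$ converges to a nonoptimal point. For every sufficiently small $\lambda$, this $F$ is the regularization of a finite strongly convex function.*

Proof. Let $\nu=4/105$ and $F_0(e_1+v)=v_3+Q(v)$, where

$$Q(v)=\frac12\|v\|^2+\frac12\sum_\pm(\pm v_2+\nu v_3)_+^2+\frac12\sum_\pm\big(\pm2v_2-v_1-(1+4\nu)v_3\big)_+^2.$$

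Here $r(t)=-1+(|t|-2\nu)_+$, and $\pi(t)=3t$ for $|t|\le\nu$. For $t>2\nu$,

$$R=t-2\nu,\qquad\pi=4t-3\nu,\qquad\Gamma=\nu(t-\nu)-(1+4\nu)(t-2\nu).$$

Take $t_*=5\nu/2$. Then (C1) holds, and at $t_*$

$$R=\frac\nu2,\qquad W=\frac{35}2\nu^2=\frac{2\nu}3,\qquad\Gamma=-\frac{\nu+\nu^2}2,$$

$$\bar a=\frac{14}5,\quad a_0=3,\quad a_1=4,\qquad R'=1,\quad W'=\frac{68}{105},\quad\Gamma'=-1-3\nu.$$

Thus (C2)–(C4) hold. Choose $(\hat x,\hat H)$ in the open set given by Proposition 3.1, and put $F=F_0(\hat H^{1/2}\,\cdot)$. Remark (iii) and P2 complete the proof. □

**4. Admissible synchronization and ellipsoids.** Let $n\ge3$, $c>F(x^*)$ and $K=\{F\le c\}$. The *shadow boundary* of $K$ in a direction $w$ is the set of points at which a line parallel to $w$ supports $K$, namely

$$\Sigma_w=\{x:F(x)=c,\ g(x)^Tw=0\}.$$

We use the following theorem of Blaschke [2]. For its form without smoothness assumptions, see [16] and the references there.

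**Proposition 4.1** [2], [16]. *A convex body in $R^n$, $n\ge3$, each of whose shadow boundaries lies in a hyperplane, is an ellipsoid.*

For a polygon with vertices $\bar x_i$, define $\bar g_i,\bar s_i,\bar\sigma_i,\bar V_i$ as in Section 2.

**Lemma 4.1.** *If $K$ is not an ellipsoid, there are a unit vector $w$ and a closed polygon $\bar x_0,\dots,\bar x_N=\bar x_0$ in $\Sigma_w$, with consecutive vertices distinct, such that*

a. *the range of $\bar V_{N-1}\cdots\bar V_0$ is $\operatorname{span}(w)$;*

b. *the vectors $(\bar s_i,\bar g_i^T\bar s_i)$ span $R^{n+1}$.*

Proof. By Proposition 4.1, choose $w$ such that $\Sigma_w$ lies in no hyperplane. The projection $V$ of any step within $\Sigma_w$ fixes $w$. Build the polygon step by step. Let $x$ be its current vertex and $U\ni w$ the range of the current product. Suppose that $v\in U\setminus\operatorname{span}(w)$.

If $g(x)^Tv\ne0$, the plane $x+\operatorname{span}(v,w)$ meets the interior of $K$. The two lines parallel to $w$ that support this section touch it at $x$ and at another point $x'\in\Sigma_w$. Step to $x'$. Since $x'-x\in U$, the dimension of $U$ drops.

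If $g(x)^Tv=0$, step to a point $x'\in\Sigma_w$ with $g(x')^Tv\ne0$. Such a point exists because every nonzero vector of $w^\perp$ is normal to $K$ somewhere on $\Sigma_w$. For this step,

$$g(x')^TVv=-\big(g(x')^Tv\big)\big(g(x)^Ts\big)/\sigma\ne0,$$

so the first case applies next.

After finitely many steps (a) holds, and further steps preserve it. Now visit $n+1$ affinely independent points of $\Sigma_w$, traverse one edge in both directions, and return to $\bar x_0$. The steps span $R^n$. The two vectors in (b) belonging to the repeated edge have sum $(0,-\sigma)\ne0$. This proves (b). □

**Lemma 4.2.** *If $K$ is not an ellipsoid, there is an admissible run with $F(x_k)\downarrow c$.*

Proof. We first record a way of choosing points. Let $\bar x\in\Sigma_w$. For $(v,c',b)$ near $(w,c,0)$ there is a point $x$ with

$$F(x)=c',\qquad g(x)^Tv=b,\tag{4.1}$$

and $x\to\bar x$ as $(v,c',b)\to(w,c,0)$. Indeed, near $\bar x$ the level curves of $F$ in the plane $\bar x+\operatorname{span}(w,g(\bar x))$ depend continuously on the level. Along the curve of level $c$, the function $g^Tw$ changes sign at $\bar x$, by strict convexity. The intermediate value theorem gives the claim.

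*The points.* We travel repeatedly near the polygon of Lemma 4.1. Circuit $j\ge j_0$ consists of the indices $k=jN+i$, $0\le i<N$, where $j_0$ will be large. We choose $x_k$ near $\bar x_i$ with

$$F(x_k)=c+k^{-1/4},$$

and we transport a vector by $w_{k+1}=V_kw_k$. Put $\epsilon_j=j^{-3/4}$. At the start of circuit $j$ we maintain

$$w_{jN}=\Omega_j(w+\epsilon_j\xi_j),\qquad g_{jN}^Tw_{jN}=\Omega_j\epsilon_j(A+\alpha_j),\tag{4.2}$$

with $\Omega_j>0$, $\xi_j\perp w$ and $\|\xi_j\|,|\alpha_j|\le1$. The constant $A$ is fixed below. By (4.1) we can start with $\Omega_{j_0}=1$, $\xi_{j_0}=0$ and $\alpha_{j_0}=0$.

By Lemma 4.1(b), there are numbers $b_i$, bounded independently of $j$ and $A$, such that

$$\sum_ib_i\bar s_i=\xi_j-w,\qquad\sum_ib_i\bar g_i^T\bar s_i=\alpha_j.$$

Use (4.1), with $v=w_k/\Omega_j$, to choose $x_{k+1}$ on its prescribed level so that $y_k^Tw_k=\Omega_j\epsilon_jb_i\bar\sigma_i$. Since $y_k^Tw_{k+1}=0$, we get

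$$w_{k+1}=w_k-\Omega_j\epsilon_j\big(b_i\bar s_i+o(1)\big),$$

$$g_{k+1}^Tw_{k+1}=g_k^Tw_k-\Omega_j\epsilon_j\big(b_i\bar g_i^T\bar s_i+o(1)\big).$$

The terms $o(1)$ tend to zero as $j\to\infty$, uniformly in $\xi_j$ and $\alpha_j$. Summing over the circuit restores (4.2), with

$$\xi_{j+1}=o(1),\qquad\alpha_{j+1}=o(1),\qquad\Omega_{j+1}/\Omega_j=1+\epsilon_j+o(\epsilon_j).$$

Fix $A$ larger than $2$ plus the bound on $\sum_i|b_i\bar g_i^T\bar s_i|$, and then take $j_0$ large. The construction continues forever, and

$$\|w_k\|\asymp\Omega_j,\qquad g_k^Tw_k\asymp\Omega_j\epsilon_j\to\infty,\qquad 1+\epsilon_j/2\le\Omega_{j+1}/\Omega_j\le3/2.\tag{4.3}$$

*The matrices.* Put $k_0=j_0N$ and $H_{k_0}=I$, and apply (2.1). By Lemma 4.1(a), for large $j_0$ the product of the $V_k$ over a circuit at least halves the distance of any vector from the line spanned by the current $w_k$. The matrices $V_k$ are bounded. Hence, for a bounded vector $v$ and $k\ge l\ge k_0$,

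$$V_{k-1}\cdots V_lv=\mu_kw_k+r_k,\qquad r_k\perp w_k,\qquad\|r_k\|=O(2^{-(k-l)/N}).$$

Since $|\mu_{k+1}-\mu_k|=O(\|r_k\|/\|w_{k+1}\|)$, we have $|\mu_k|=O(1/\|w_l\|)$. By (4.3),

$$\|\mu_kw_k\|\,\|r_k\|=O\big((3/4)^{(k-l)/N}\big).$$

The matrix $H_k$ is the sum of the outer squares of such transported vectors. They come from an orthonormal basis containing $w$ at $l=k_0$, and from $s_{l-1}/\sqrt{\sigma_{l-1}}$ for $k_0<l\le k$. Summing the geometric series gives

$$H_k=\nu_kw_kw_k^T+O(1),\qquad\nu_k\ge1.$$

With (4.3), this yields $|g_k^Td_k|/\|d_k\|=O(k^{-3/4})$. Exact line search along $d_k$ therefore gains at most

$$\frac{(g_k^Td_k)^2}{2m\|d_k\|^2}=O(k^{-3/2}),$$

whereas $F(x_k)-F(x_{k+1})\asymp k^{-5/4}$. Also $g_{k+1}^Ts_k=\bar g_{i+1}^T\bar s_i+o(1)$, and $\bar g_{i+1}^T\bar s_i>0$ by strict convexity. So (2.2) holds for all large $k$, and a tail of the sequence is the required run. □

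**Lemma 4.3.** *If all sets $\{F\le c\}$, $c>F(x^*)$, are ellipsoids, then every admissible run stops at $x^*$ or converges to it.*

Proof. Suppose not. Then $F(x_k)$ decreases to a limit above $F(x^*)$, and $\|g_k\|\asymp1$. The numbers $\Delta_k=F(x_k)-F(x_{k+1})$ are summable. With $P_k=g_k^TH_kg_k$, conditions (2.2) give

$$\frac{P_k}{2L\|H_k\|}\le\frac{P_k^2}{2L\|d_k\|^2}\le\Delta_k\le-g_k^Ts_k\le L\|s_k\|^2.\tag{4.4}$$

By (2.4), $\operatorname{tr}B_k=O(k)$, so $\sum P_k=\infty$. It therefore suffices to prove that $H_k$ is bounded.

Write $\{F\le F(x_k)\}=\{b_k+S_kv:\|v\|\le1\}$ with $S_k\succ0$. The matrices $S_k^{\pm1}$ are bounded. Contracting toward $x^*$ and using convexity shows that consecutive ellipsoids have Hausdorff distance $O(\Delta_k)$. Their support functions are $b_k^Tv+\|S_kv\|$. Taking odd and even parts, we find that $b_{k+1}-b_k$ and $S_{k+1}^2-S_k^2$ are $O(\Delta_k)$.

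We have $g_k=\gamma_kS_k^{-2}(x_k-b_k)$, where $\gamma_k=\|S_kg_k\|\asymp1$ and $\gamma_{k+1}-\gamma_k=O(\|s_k\|)$. Writing $S=S_{k+1}$, we obtain

$$\gamma_kS^{-2}s_k=y_k+(\gamma_k/\gamma_{k+1}-1)g_{k+1}+O(\Delta_k).\tag{4.5}$$

Let $\Lambda_k=\max\{v^TH_kv:\|S_kv\|=1\}\asymp\|H_k\|$, and let $v$ attain $\Lambda_{k+1}$. Then $S^2v=H_{k+1}v/\Lambda_{k+1}$. Multiply (4.5) by this vector. By (4.4),

$$|v^TH_{k+1}g_{k+1}|\le\sqrt{\Lambda_{k+1}P_{k+1}}=O\big(\Lambda_{k+1}\sqrt{\Delta_{k+1}}\big),\qquad\Delta_k=O\big(\|s_k\|\sqrt{\Delta_k}\big).$$

The secant equation now gives

$$(\gamma_k-1/\Lambda_{k+1})\,v^Ts_k=O\big(\|s_k\|\sqrt{\Delta_k+\Delta_{k+1}}\big).$$

Thus, whenever $\Lambda_{k+1}\ge2/\gamma_k$,

$$\omega:=\frac{(v^Ts_k)^2}{s_k^TS^{-2}s_k}=O(\Delta_k+\Delta_{k+1}).$$

The vector $v'=v-(v^Ts_k)S^{-2}s_k/(s_k^TS^{-2}s_k)$ is orthogonal to $s_k$, and $v^TS^2v'=\|Sv'\|^2=1-\omega$. By the Cauchy-Schwarz inequality,

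$$\Lambda_{k+1}(1-\omega)^2\le v'^TH_{k+1}v'=v'^TH_kv'\le\big(1+O(\Delta_k)\big)\Lambda_k.$$

Consequently, for some constant $C$ and all large $k$,

$$\Lambda_{k+1}\le\max\big\{C,\ \big(1+C(\Delta_k+\Delta_{k+1})\big)\Lambda_k\big\}.$$

Hence $\Lambda_k$ is bounded. □

Lemmas 4.2 and 4.3 together give the characterization.

**Theorem 4.1.** *Let $n\ge3$ and $F\in\mathcal F$. The following are equivalent.*

a. *Every admissible run, from every $x_0$ and every $H_0\succ0$, stops at $x^*$ or converges to it.*

b. *Every set $\{F\le c\}$ with $c>F(x^*)$ is an ellipsoid.*

*Moreover, each level $c$ at which (b) fails is the limit of $F(x_k)$ along some admissible run.*

Smoothness and good conditioning therefore do not protect admissible runs. For example, (b) fails for the analytic function $\frac12\|v\|^2+\delta\cos v_1$, however small $\delta\in(0,1)$ is.

**5. Synchronization with the previous step.** A natural alternative to (2.3) is to obtain $x_1$ by exact line search and then take

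$$x_{k+1}=\arg\min\{F(x):x\in x_k+\operatorname{span}(d_k,s_{k-1})\}.\tag{5.1}$$

Such runs are admissible. Shea and Schmidt [15] report good numerical results for plane searches of this kind with limited-memory BFGS directions.

As in [4] and [11], our example prescribes self-similar iterates and gradients and then interpolates them. We use the extension theorem of Azagra and Mudarra [1]. It states that if, for some $M>0$ and all $i,k$,

$$F_i-F_k-g_k^T(x_i-x_k)\ge\|g_i-g_k\|^2/(2M),$$

then some convex function on $R^n$ with Lipschitz gradient has value $F_k$ and gradient $g_k$ at each $x_k$.

**Theorem 5.1.**

a. *If $F\in\mathcal F\cap C^2$, every run of (5.1) stops at $x^*$ or converges to it.*

b. *For every $\lambda>0$ there are a finite strongly convex $f$ on $R^3$ and a point $x_0$ such that the run (5.1) on its regularization, with $H_0=I$, converges to a nonoptimal point.*

Proof. (a) We adapt the trace and determinant argument of [13]. If a run fails, then $\|g_k\|\asymp1$. Since $g_{k+1}^Ts_k=0$, each step gains at least $\frac m2\|s_k\|^2$, so $s_k\to0$.

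Write $s_k=\alpha_kd_k+\beta_ks_{k-1}$. Since $y_{k-1}^Td_k=-s_{k-1}^Tg_k=0$, we have $\alpha_k>0$ and $\beta_k=y_{k-1}^Ts_k/\sigma_{k-1}$. Also $y_k^Ts_{k-1}=0$. The Hessian is symmetric and uniformly continuous on the initial sublevel set, so

$$y_{k-1}^Ts_k=y_{k-1}^Ts_k-y_k^Ts_{k-1}=o(\|s_{k-1}\|\|s_k\|).$$

Thus $\omega_k=\beta_k^2\sigma_{k-1}/\sigma_k\to0$. From $B_ks_k=-\alpha_kg_k+\beta_ky_{k-1}$ we get

$$s_k^TB_ks_k=(\alpha_k+\omega_k)\sigma_k,\qquad\|B_ks_k\|^2\ge\tfrac12\alpha_k^2\|g_k\|^2-L\omega_k\sigma_k.$$

By (2.4),

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+2L-\frac{\|g_k\|^2}{2\sigma_k}\,\frac{\alpha_k^2}{\alpha_k+\omega_k},\qquad\det B_{k+1}=\frac{\det B_k}{\alpha_k+\omega_k}.$$

As $\|g_k\|^2/\sigma_k\to\infty$, the arithmetic means of $\alpha_k^2/(\alpha_k+\omega_k)$ tend to zero. This quotient is at least $\alpha_k-\omega_k$, so the means of $\alpha_k+\omega_k$ also tend to zero. Hence $\det B_k$ grows at least exponentially. This contradicts $\operatorname{tr}B_k=O(k)$.

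(b) Identify $R^3$ with $\mathbb C\times R$. Put $\zeta=(-1+\mathrm i)/2$ and

$$x_k=(\zeta^k,2^{-k}),\qquad g_k=((1-\mathrm i)\zeta^k,1),\qquad F_k=\tfrac32\,2^{-k}.$$

Let $c_j=\operatorname{Re}((1+\mathrm i)\zeta^j)$. For $j=-3,\dots,3$ its values are $4,-2,0,1,-1,\frac12,0$, and always $|c_j|\le2^{(1-j)/2}$. We have $g_k^Tx_{k+j}=2^{-k}(c_j+2^{-j})$ and $2\zeta^3=\zeta+1$. Therefore

$$g_{k+1}^Ts_k=g_{k+2}^Ts_k=0,\qquad g_{k+3}=g_{k+1}-\tfrac12y_k\qquad(k\ge0).\tag{5.2}$$

For $j\ne0$,

$$F_{k+j}-F_k-g_k^T(x_{k+j}-x_k)=2^{-k}\Big(\frac{1+2^{-j}}2-c_j\Big)\ge\frac1{16}\,2^{-\min(k,k+j)}.$$

Both $\|x_i-x_k\|^2$ and $\|g_i-g_k\|^2$ are $O(2^{-\min(i,k)})$. For small $m>0$, the extension theorem thus applies to the data with $\frac m2\|x\|^2$ subtracted. Adding this quadratic back gives an interpolant $F\in\mathcal F$.

The vectors $g_0,g_1,g_2$ are independent. Change variables linearly to make them mutually orthogonal, and multiply $F$ by a constant so that $L<1/\lambda$. The relations (5.2) persist, and P2 applies.

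Take $H_0=I$. By (5.2), $s_0$ is parallel to $g_0$, so $x_1$ is the exact line search point. We claim that $g_{k+1}^TH_kg_k=0$ for all $k$. This holds for $k=0$. Since $g_{k+1},g_{k+2}\perp s_k$,

$$g_{k+2}^TH_{k+1}g_{k+1}=g_{k+2}^TH_kg_{k+1}.$$

For $k=0$ this vanishes by orthogonality. For $k\ge1$ it equals $g_k^TH_kg_{k+1}-\frac12s_{k-1}^Tg_{k+1}$, which vanishes by induction and (5.2).

The vectors $d_k,s_{k-1}$ are independent, since $g_k^Td_k<0=g_k^Ts_{k-1}$. They therefore span $g_{k+1}^\perp$, which contains $s_k$. This proves (5.1). The points $x_k$ converge, and $g_k$ has a nonzero limit. □

**6. Appendix.** The following lemma was used in Proposition 3.1. Part (a) is a real analogue of the existence of orbits along characteristic directions, see Hakim [8]. Its proof is the classical Lyapunov-Perron argument.

**Lemma 6.1.** *Let the functions in (3.10) be analytic near $(0,\xi^*,z^*)$. At that point, suppose that $A=A^*>0$, $\Phi=\xi^*$ and $G=0$, and that $J=\partial_\xi\Phi$ has no eigenvalue of modulus one. Let $\xi(z)$ be the local solution of $\Phi(0,\xi,z)=\xi$, and put $\bar G(z)=G(0,\xi(z),z)$.*

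a. *Some orbit with all $\epsilon_j>0$ converges to $(0,\xi^*,z^*)$.*

b. *Suppose also that the spectral radius of $J$ is less than one, and that in some analytic coordinates $z=(z',z'')$ one has $\bar G=(\tilde G(z'),0)$, where the Jacobian of $\tilde G$ at $z^*$ has only eigenvalues with negative real part. Then, for any neighborhood of $(0,\xi^*,z^*)$, every orbit starting sufficiently near this point with $\epsilon_0>0$ stays in that neighborhood.*

*In both cases $\epsilon_j\asymp1/j$.*

Proof. The last assertion follows from $1/\epsilon_{j+1}-1/\epsilon_j\asymp1$. Take $z^*=0$ and put $u=\xi-\xi(z)$. Then

$$u^+=Ju+O(\epsilon+\|u\|^2+\|u\|\|z\|),\qquad z^+=z+\epsilon\bar G(z)+O(\epsilon^2+\epsilon\|u\|).\tag{6.1}$$

(a) Put $v_j=(z_j,\ jA^*\epsilon_j-1)$. For a constant matrix $Z$,

$$v_{j+1}=v_j+j^{-1}\big(Zv_j+O(j^{-1}+\|u_j\|+\|v_j\|^2)\big).$$

Choose $0<\beta<\beta'<1$ such that $Z'=Z+\beta I$ has no eigenvalue on the imaginary axis. Substitute $u_j=j^{-\beta'}U_j$ and $v_j=j^{-\beta}Y_j$. The system becomes

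$$U_{j+1}=JU_j+a_j,\qquad Y_{j+1}=(I+Z'/j)Y_j+b_j/j.\tag{6.2}$$

Here $a_j,b_j$ are continuous functions of $(U_j,Y_j)$ that tend to zero uniformly on $\|U_j\|,\|Y_j\|\le1$.

For prescribed bounded sequences $a_j,b_j$, $j\ge j_0$, solve (6.2) as follows. On the stable subspaces of $J$ and $Z'$, sum forward from the value zero at $j_0$. On the unstable subspaces, sum backward from infinity. In suitable norms and for large $j_0$, the propagation factors are at most $1-c$ for $U$ and $1-c/j$ for $Y$, with $c>0$. The solution is therefore bounded by $C\sup_j(\|a_j\|+\|b_j\|)$, where $C$ does not depend on $j_0$. By dominated convergence, it depends continuously on uniformly bounded data in the product topology.

Now insert $a_j(U_j,Y_j)$ and $b_j(U_j,Y_j)$. For large $j_0$, we get a continuous self-map of the set of sequences with $\|U_j\|,\|Y_j\|\le1$. This set is convex, and compact in the product topology. The Schauder-Tychonoff theorem gives a fixed point, which is the required orbit.

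(b) A change of the coordinates $z$ preserves the form (6.1). Choose norms such that $\|J\|<1$ and $\|z+\epsilon\bar G(z)\|\le\|z\|$ for small $z$ and small $\epsilon\ge0$. The latter is possible by using a quadratic Lyapunov function for $\tilde G$.

While the orbit stays in a small neighborhood, we have, with $\theta<1$,

$$0<\epsilon_{j+1}\le\epsilon_j-c\epsilon_j^2,\qquad\|u_{j+1}\|\le\theta\|u_j\|+C\epsilon_j.$$

The first inequality gives $\sum\epsilon_j^2=O(\epsilon_0)$. Multiplying the second by $\epsilon_{j+1}\le\epsilon_j$ and summing gives $\sum\epsilon_j\|u_j\|=O(\epsilon_0)$. By (6.1),

$$\|z_j\|\le\|z_0\|+O(\epsilon_0),\qquad\|u_j\|\le\|u_0\|+O(\epsilon_0).$$

An orbit that starts close enough therefore never leaves the neighborhood. □
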